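# On the Sparsity of Capacity-Achieving Inputs for Insertion and Deletion Channels with Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Insertions, deletions and substitutions occur together in DNA storage and other systems with imperfect timing. When synchronization errors are rare, uniform inputs come close to capacity, which suggests that the optimal input is a mild perturbation of the uniform one. This paper shows that on long words the two are very different. We consider memoryless $q$-ary insertion/deletion channels with nonzero, but not total, symmetric substitution noise. The number of output symbols per input symbol is assumed to be bounded and independent of the input, with two consecutive values possible. For every such channel we prove three results. Every optimal input of large blocklength is supported on an exponentially small fraction of all words. Every optimal stationary input gives doubly exponentially small total probability to all but an exponentially small fraction of long words. No Markov or hidden Markov source achieves capacity. Channels without substitutions are not covered.

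## I. Introduction

Channels that insert and delete symbols model DNA-based storage [1] and communication without a reliable clock [2], [3]. Dobrushin [4] showed that their capacity is the limit of the normalized maximum of the mutual information over blocks. Little is known about the inputs that attain this maximum.

Most work has concerned bounds. Lower bounds usually evaluate independent and identically distributed (i.i.d.) or Markov inputs [2], [5]. Upper bounds often optimize numerically over short blocks [6], [7]. See [8] for a survey and [9] for recent bounds on the deletion channel. Li and Tan [10] proved that Markov inputs of growing order approach the capacity of channels with deletions and states. Their result leaves open whether a finite order can suffice.

A second line of work concerns small error probabilities. Kanoria and Montanari [11] expanded the capacity of the deletion channel and attained the expansion by slightly perturbing the uniform input. Tegin and Duman [12], whose paper is our starting point, studied the channel that inserts a uniform bit after each input bit with probability $\alpha$. They showed that uniform inputs are within $O(\alpha^{3/2-\epsilon})$ of capacity, and their converse shows that little is lost by excluding long runs. They proposed insertion–substitution channels and larger alphabets for further study.

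Exact results on the support of optimal inputs go back to Smith's theorem for the amplitude-constrained Gaussian channel [13]. Cheraghchi [14] observed that full support is not optimal for the mean-limited Poisson and binomial channels that arise in bounds for repeat channels. For certain sticky channels, Bouette *et al.* [15] and Kovačević [16] proved that run-length-constrained inputs are optimal. These are the closest results we know. All of them concern memoryless channels, or channels that reduce to memoryless ones. No such reduction is known for random insertions or deletions.

In this paper, we ask which words an optimal input uses when substitutions are also present. A *noisy insertion/deletion channel* over a $q$-ary alphabet $\mathcal X$ acts independently on each input symbol, in two steps.

1. The symbol is replaced by a word made of copies of it and of independent uniform symbols, according to a random pattern independent of the input. The pattern has bounded length, two consecutive lengths have positive probability, and a copy appears with positive probability.
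2. Each copy is independently replaced by a uniform symbol with probability $s$, where $0<s<1$.

With substitution noise added, the class contains the insertion channel of [12] for every $0<\alpha<1$, Gallager's insertion channel [2], the deletion channel, and the Davey–MacKay channel [3] with a cap on consecutive insertions. We call an input of length $n$ *optimal* if it maximizes the mutual information at that length. We call a stationary input *optimal* if its rate equals the capacity. We prove the following.

**Theorem 1.** *For every noisy insertion/deletion channel there are constants $c>0$ and $m_0$, and sets $\mathcal L_m\subseteq\mathcal X^m$ with*

$$|\mathcal L_m|\le e^{-cm}q^m\qquad(m\ge m_0),$$

*such that the following hold for all $m\ge m_0$.*

*(a) If $m\le n\le e^{cm}$, every optimal input of length $n$ is supported on words whose length-$m$ substrings all lie in $\mathcal L_m$. In particular, for large $n$ its support has at most $e^{-cn}q^n$ words.*

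*(b) Every optimal stationary input satisfies*

$$P(X^m\notin\mathcal L_m)\le\exp(-e^{cm}).$$

**Theorem 2.** *On a noisy insertion/deletion channel, no function of a stationary finite-state Markov chain is an optimal input. In particular, no Markov source of finite order achieves capacity, whether or not it has forbidden transitions.*

The constant $c$ that our proof gives is very small. For small insertion probabilities, however, an explicit word is already excluded at length of order $1/\alpha$.

**Theorem 3.** *Consider the binary insertion channel of [12] with substitution parameter $s\in(0,1)$. There is a constant $c_s$, depending only on $s$, such that if $c_s/\alpha\le L\le\alpha^{-3}$, then no optimal input of any length uses a word beginning with $0^L10^L$.*

Both kinds of error are needed for Theorem 1(a). With substitutions alone, the unique optimal input is uniform. With insertions alone, an output of length $n$ can come only from the identical input of length $n$, which forces full support. We do not know whether part (b) holds for $s=0$.

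The proof rests on one comparison. A single pulse in a long run is lost among the false pulses created by noise, because its position drifts. Now replace it by a random word that usually has no pulse, but with probability $1/k$ has $k$ pulses at random spacings. The output law hardly changes, yet the spacings carry information. So the word with one pulse is never worth sending.

Hiding a pulse by randomizing its position is familiar from covert communication [17], [18]. We also use the Lipschitz property of output log-probabilities, as in [19], and a coarse-to-fine alignment in the spirit of trace reconstruction [20].

Section II sets up the model. Section III turns the optimality condition into a quantity attached to each word. Section IV estimates this quantity and proves the theorems, and Section V concludes.

*Notation:* Logarithms are natural, $h$ is the binary entropy function, $|x|$ is the length of a word, and distances between laws are $\ell_1$ distances. Implied constants may depend on the channel unless stated otherwise.

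## II. Preliminaries

We work with a more general channel, with finite alphabets $\mathcal X$ and $\mathcal Y$. Each input letter $a$ is independently replaced by a random word, its *fragment*, with law $V_a$. The output $Y(x)$ is the concatenation of the fragments of $x$, and $W_x$ is its law. Theorems 1 and 2 will be proved under the following assumptions.

- **(A1)** The law of the fragment length does not depend on $a$, is supported in $\{0,\dots,\ell\}$, and gives positive probability to two consecutive integers. Its mean is denoted by $\mu$.
- **(A2)** Every word of a possible fragment length has positive probability under every $V_a$.
- **(A3)** The i.i.d. uniform input has positive rate.

Let $e^{-K}$ be the smallest positive fragment probability. For $|x|=n$, the support of $W_x$ consists of all words of the possible output lengths, and $W_x\ge e^{-Kn}$ there. Summing over the ways to cut $y$ into fragments shows that changing one letter of $x$ or of $y$ changes $\log W_x(y)$ by at most $K$. By (A1), inputs at Hamming distance $j$ can be coupled so that their outputs have equal length and Hamming distance at most $\ell j$.

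Put $I_n=\max I(X^n;Y(X^n))$ and $\lambda_n=\log(\ell n+1)$. We use two classical results.

**Theorem 4.** *(From [4] and [21, Sec. 4.5]) The capacity is $C=\lim I_n/n=\inf I_n/n$. All optimal inputs of length $n$ induce the same output law $Q_n$, and*

$$D(W_x\|Q_n)\le I_n\quad\text{for all }x\in\mathcal X^n,\tag{1}$$

*with equality on the support of every optimal input.*

Revealing output boundaries shows that mutual information is subadditive under concatenation. Hence a stationary input $\mathbb X=(X_i)_{i\in\mathbb Z}$ has rate $I(\mathbb X)=\inf_n I(X^n;Y(X^n))/n$. This function is upper semicontinuous and has supremum $C$ [4], so optimal stationary inputs exist.

Revealing the output length of a block of $n$ inputs costs at most $\lambda_n$. As in [6], it follows that independent copies of any random block $X^n$ achieve a rate of at least

$$\big(I(X^n;Y(X^n))-\lambda_n\big)/n.\tag{2}$$

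In particular,

$$nC\le I_n\le nC+\lambda_n.\tag{3}$$

We also need a list form of Fano's inequality. Suppose that $\theta$ takes at most $T$ values given $Z$, and belongs to a list $\mathcal I(Z)$ on an event $G$. Conditioning on $1_G$ and applying Jensen's inequality gives

$$H(\theta|Z)\le\log2+\log\big(1+\mathbb E[|\mathcal I|1_G]\big)+P(G^c)\log T.\tag{4}$$

**Lemma 5.** *Every noisy insertion/deletion channel satisfies (A1)–(A3).*

*Proof:* Only (A3) needs an argument. For the pure deletion channel it was proved by Jeong and Pernice [22]. We use a block-sum statistic as in [20].

Let $X^n$ be uniform, and let $\phi:\mathcal X\to\{-1,0,1\}$ be a nonzero function with sum zero. Let $T_i$ be the sum of $\phi(Y_j)$ over the output positions with $|j-\mu i|\le n^{2/3}$. Given the patterns, each output letter is uniform and different fragments are independent. Hence $\mathbb ET_i^2=O(n^{2/3})$.

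The mean of $\phi(X_i)T_i$ is $\mathbb E\phi(X_i)^2$ times the expected number of unreplaced copies of $X_i$ in this range. By Chebyshev's inequality it is $\Omega(1)$. The Cauchy–Schwarz and Pinsker inequalities give

$$I(X_i;Y)\ge\tfrac12\mathbb E\big[\mathbb E[\phi(X_i)|Y]^2\big]=\Omega(n^{-2/3}).$$

The inputs are independent, so $I(X^n;Y)\ge\sum_iI(X_i;Y)=\Omega(n^{1/3})$. Thus (2) is positive for large $n$. ∎

## III. Decomposing the Optimality Condition: Understanding $D(W_x\|Q_n)$

We do not know $Q_n$, so we use only its regularity. Let $\mathcal G$ be the class of real functions on output words that change by at most $K$ when one letter is changed. No relation is imposed between different lengths. Both $\log Q_n$ and $\log W_x$ belong to $\mathcal G$ once they are set to zero on impossible lengths. If $g\in\mathcal G$ and $u,u'$ are input words, then $y\mapsto\mathbb E\,g(Y(u)\,y\,Y(u'))$ also belongs to $\mathcal G$.

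For $g\in\mathcal G$, put

$$\Psi_g(x)=-H(Y(x))-\mathbb E\,g(Y(x)).$$

For $g=\log Q_n$, this equals $D(W_x\|Q_n)$. Define the *deficit* of a word by

$$\Phi(x)=\inf_{g\in\mathcal G}\ \max_{|x'|=|x|}\big[\Psi_g(x')-\Psi_g(x)\big]\ \ge0.$$

**Lemma 6.** *The deficit has the following properties.*

*(a) Changing one letter of $x$ changes $\Phi(x)$ by at most $K(2\ell+1)$.*

*(b) $\Phi$ vanishes on the support of every optimal input of length $n$. Every optimal stationary input satisfies $\mathbb E\,\Phi(X^n)\le\lambda_n$.*

*(c) Let $x=x_1\cdots x_J$ be a concatenation of words, and let $\boldsymbol\tau$ be the vector of their output lengths. Then*

$$\Phi(x)\ge\sum_j\Phi(x_j)-H(\boldsymbol\tau|Y(x)).\tag{5}$$

*Proof:* Write $\Psi_g(x)=\mathbb E[\log W_x(Y(x))-g(Y(x))]$. The coupling of Section II gives the bound in (a) for each $\Psi_g$, and hence for $\Phi$.

Taking $g=\log Q_n$ gives $\Phi(x)\le I_n-D(W_x\|Q_n)$. The first claim in (b) follows from Theorem 4. The second follows from (3) and $\mathbb E D(W_{X^n}\|Q_n)\ge I(X^n;Y(X^n))\ge nC$.

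For (c), fix $g$. For $x'=x_1'\cdots x_J'$ with $|x_j'|=|x_j|$, put

$$\tilde\Psi(x')=-\sum_jH(Y(x_j'))-\mathbb E\,g(Y(x'))=\Psi_g(x')-H(\boldsymbol\tau|Y(x')).$$

As a function of $x_j'$ alone, $\tilde\Psi$ is a constant plus $\Psi_{g_j}$ for some $g_j\in\mathcal G$. Replacing the pieces of $x$ one at a time therefore gives a word $x'$ with $\tilde\Psi(x')\ge\tilde\Psi(x)+\sum_j\Phi(x_j)$. Since $\Psi_g(x')\ge\tilde\Psi(x')$, this proves (5). ∎

To bound a deficit from below, we compare $x$ with a random word $X'$ of the same length. With $f=\log W_x-g$, the definitions give

$$\mathbb E\Psi_g(X')-\Psi_g(x)=\mathbb E D(W_{X'}\|W_x)+\big[\mathbb Ef(Y(X'))-\mathbb Ef(Y(x))\big].\tag{6}$$

The first term on the right is at least $I(X';Y(X'))$. The bracket is small if no function in $\mathcal G$ separates the two output laws.

## IV. Sparsity of the Optimal Inputs

Sections IV-A to IV-C use (6) to find words of large deficit. Section IV-D bounds the entropy term in (5), so that these deficits survive inside longer words. The remaining subsections combine the two estimates.

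### A. Construction of Words with Large Deficit

**Lemma 7.** *Let $\mathcal B$ be a set of input words of a common length $d$. Suppose that some i.i.d. sequence of words from $\mathcal B$ has positive rate. Then there are arbitrarily long concatenations $z$ of words from $\mathcal B$ with $\Phi(z)\ge\sqrt{|z|}$.*

The proof is completed in Section IV-C. Until then we treat the words of $\mathcal B$ as letters and call one of them $0$. The resulting channel satisfies (A1) and (A2). Input lengths, fragments, $\ell$, $\mu$ and $\lambda_n$ refer to this channel, while $\mathcal G$ is unchanged. All limits are taken as a parameter $r$ tends to infinity.

We first choose the pulse. Let $U(y)$ be the probability that $y$ is the concatenation of some initial part of an infinite i.i.d. sequence of fragments with law $V_0$. Then

$$U(yy')\ge U(y)U(y'),\qquad\sum_{|y|=j}U(y)\le1,\qquad W_{0^r}\le U\le\sum_{j\ge0}W_{0^j}.\tag{7}$$

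Let $X^r$ be drawn from the given i.i.d. input, and let $Y=Y(X^r)$. Both $\log W_{X^r}(Y)$ and $\log U(Y)$ are superadditive under concatenation, and both are $O(r)$ in absolute value. By Kingman's subadditive ergodic theorem [23], $r^{-1}\log(W_{X^r}(Y)/U(Y))$ converges almost surely and in mean to a constant $\kappa$. By (7) and Jensen's inequality,

$$\mathbb E\log\frac{W_{X^r}(Y)}{U(Y)}\ge I(X^r;Y)-\lambda_r,$$

so $\kappa>0$. Hence there is a word $v$ of length $r$ for which the set

$$\mathcal A=\big\{y:\ |y|\ge\mu r/2,\ \ 0<e^{0.99\kappa r}U(y)\le W_v(y)\le e^{1.01\kappa r}U(y)\big\}$$

satisfies $W_v(\mathcal A)=1-o(1)$. By (7), $v\ne0^r$.

Set

$$k=100,\qquad R=r^2,\qquad M=\lceil e^{1.1\kappa r}\rceil,\qquad L=M^3.$$

For $0\le j<M$, let $\sigma_j=0^{jR}\,v\,0^{(M-1-j)R}$. These words have length $N=(M-1)R+r$. Let $S=(S_1,\dots,S_k)$ be uniform on $\{0,\dots,M-1\}^k$, and define two words of length $n_0=2L+kN$ by

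$$w=0^L\,v\,0^{L+kN-r},\qquad w_S=0^L\,\sigma_{S_1}\cdots\sigma_{S_k}\,0^L.$$

The competitor to $w$ is the random word $\xi$ that equals $w_S$ with probability $1/k$ and $0^{n_0}$ otherwise.

### B. Calculation of $\mathbb E\,g(Y(\xi))$

**Lemma 8.** *Uniformly in $g\in\mathcal G$, we have $\mathbb E\,g(Y(\xi))-\mathbb E\,g(Y(w))=o(r)$.*

*Proof:* We use Lemmas 9 and 10 below. Put

$$\delta(y,y')=\mathbb E\,g(y\,Y(v)\,y')-\mathbb E\,g(y\,Y(0^r)\,y').$$

By coupling, $|\delta|\le K\ell r$. Let $\bar\delta$ be the mean of $\delta$ under $W_{0^L}\times W_{0^L}$.

Build $w_S$ from $0^{n_0}$ by writing its $k$ copies of $v$ from left to right. Step $j$ changes $\mathbb E\,g$ by $\mathbb E\,\delta(Y,Y')$, where $Y$ and $Y'$ are the outputs to the left and to the right of the new copy.

Given $S_j$, these two outputs are independent. By Lemma 10, the law of each is within $o(1)$ of a mixture of the laws $W_{0^{L+a}}$ with $0\le a\le kMR$. By Lemma 9, each of these is within $O(kMR/\sqrt L)=o(1)$ of $W_{0^L}$. Every step therefore contributes $\bar\delta+o(r)$, and

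$$\mathbb E\,g(Y(w_S))=\mathbb E\,g(Y(0^{n_0}))+k\bar\delta+o(r).$$

The same argument with one step gives $\mathbb E\,g(Y(w))=\mathbb E\,g(Y(0^{n_0}))+\bar\delta+o(r)$. The claim follows from the definition of $\xi$. ∎

**Lemma 9.** *We have $\|W_{0^L}-W_{0^{L+1}}\|_1=O(L^{-1/2})$ for all $L\ge1$.*

*Proof:* Let $j$ and $j+1$ be possible fragment lengths, and fix an output letter $o$. Let $A$ be the sequence of $j+1$ fragments $o^j$ followed by one fragment $o^{j+1}$. Let $B$ be the sequence of $j+1$ fragments $o^{j+1}$. They have the same concatenation, they begin with different fragments, and $A$ has one fragment more than $B$.

Parse an infinite i.i.d. sequence of fragments into phrases. A phrase ends as soon as it equals $A$ or $B$, or ceases to be a prefix of either. The phrases are i.i.d. and have at most $\ell+1$ fragments each.

Build a second sequence by copying every phrase outside $\{A,B\}$ and redrawing every other phrase independently from the conditional law on $\{A,B\}$. The two sequences spell the same output. The number of fragments in the second, minus that in the first, is a nondegenerate lazy symmetric simple random walk. Once it reaches $1$, copy all later phrases. The second sequence still has the correct law.

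The walk reaches $1$ within $\lfloor L/(\ell+1)\rfloor$ phrases except with probability $O(L^{-1/2})$. When it does, the first $L$ fragments of the first sequence and the first $L+1$ fragments of the second have the same concatenation. ∎

**Lemma 10.** *The law of $Y(\sigma_{S_1})$ is within $o(1)$ of a mixture of the laws $W_{0^a}$ with $a\le MR$.*

*Proof:* Every $y\in\mathcal A$ has length at most $\ell r$. Hoeffding's inequality for the output length gives

$$\sum_{a>R}W_{0^a}(y)\le e^{-\Omega(r^2)}\le W_{0^r}(y).$$

By (7), we can therefore write $W_v1_{\mathcal A}=\sum_{a=1}^R\varphi\,W_{0^a}$ for a function $\varphi$ with $0\le\varphi\le\Lambda:=2e^{1.01\kappa r}$. The masses $m_a=\mathbb E\,\varphi(Y(0^a))$ sum to $1-o(1)$.

Consider the contribution of term $a$ to the law of $Y(\sigma_{S_1})$. It is obtained from the input $0^{(M-1)R+a}$ by weighting its sequence of fragments with

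$$\frac1M\sum_{j=0}^{M-1}\varphi(Y^{(j)}),$$

where $Y^{(j)}$ is the output of the inputs $jR+1,\dots,jR+a$. The words $Y^{(j)}$ are i.i.d., so this weight has mean $m_a$ and variance at most $\Lambda/M$. The contribution is thus within $\sqrt{\Lambda/M}$ of $m_aW_{0^{(M-1)R+a}}$. Summing over $a$ proves the lemma, since $R\sqrt{\Lambda/M}\to0$. ∎

### C. Calculation of $I(\xi;Y)$

**Lemma 11.** *For large $r$ and all words $u,u'$ with $|uwu'|\le n_0^2$,*

$$I(\xi;Y(u\xi u'))\ge\tfrac14\log M.$$

*Proof:* Since $v\ne0^r$, the word $\xi$ determines which case of its definition occurred, and $w_S$ determines $S$. So the left side is at least $I(S;Y)/k$, where $Y=Y(uw_Su')$.

Let $\tilde Y$ be the output of the middle part $\sigma_{S_1}\cdots\sigma_{S_k}$. Let $t_j$ and $\theta_j$ be the numbers of input and output letters of this part that precede the $j$th copy of $v$, with $t_0=\theta_0=0$. Then

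$$H(S|Y)\le H(\tilde Y|Y)+\sum_{j=1}^kH(\theta_j|\tilde Y)+\sum_{j=1}^kH(t_j-t_{j-1}\,|\,\theta_j-\theta_{j-1}).\tag{8}$$

Two endpoints specify $\tilde Y$ inside $Y$. Hence the first term is at most $2\lambda_{n_0^2}=(12+o(1))\log M$.

For the second term, list the offsets in $\tilde Y$ at which a word of $\mathcal A$ begins. The list contains $\theta_j$ with probability $1-o(1)$. We bound its expected size given $S$. Apart from $O(r)$ offsets near the outputs of the copies of $v$, each occurrence lies inside the output of one of the $k+1$ blocks of zeros.

By (A1), every integer at least $\ell^2$ is a sum of possible fragment lengths. By (A2), $U$ is therefore at least some $c_0>0$ on all words with length in $[\ell^2,\ell^2+\ell]$. An occurrence of $y\in\mathcal A$ inside a block of zeros can be cut at fragment boundaries as $y_1y_2y_3$, with $|y_1|$ and $|y_3|$ in this interval. Fix $y$, these two lengths, and the index of the first fragment of $y_2$. The probability of such an occurrence is at most $U(y_2)\le c_0^{-2}U(y)$. The expected size of the list is thus at most

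$$O(r)+O(N)\sum_{y\in\mathcal A}U(y)\le O(r)+O(N)e^{-0.99\kappa r}=M^{0.1+o(1)}.$$

By (4), $H(\theta_j|\tilde Y)\le(0.1+o(1))\log M$.

For the third term, note that given $S$, the difference $\theta_j-\theta_{j-1}$ is a sum of $t_j-t_{j-1}\le2N$ i.i.d. fragment lengths. So the integer $t_j-t_{j-1}-\lfloor(\theta_j-\theta_{j-1})/\mu\rfloor$ has second moment $O(N)$. Its entropy is at most $\frac12\log N+O(1)=(0.5+o(1))\log M$.

Since $H(S)=k\log M$, (8) gives $I(S;Y)/k\ge(0.28-o(1))\log M$. ∎

*Proof of Lemma 7:* Fix $g\in\mathcal G$ and $u,u'$ as in Lemma 11. Apply (6) with $x=uwu'$ and $X'=u\xi u'$. After averaging over $Y(u)$ and $Y(u')$, the function $f$ is a difference of two members of $\mathcal G$, so the bracket is $o(r)$ by Lemma 8. By Lemma 11, some value of $\xi$, put in place of $w$, increases $\Psi_g$ by at least $\kappa r/4$. This holds for all large $r$, uniformly in $g$, $u$ and $u'$.

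Let $z=w^{n_0}$ and replace its $n_0$ copies of $w$ one at a time. This gives $\Phi(z)\ge n_0\kappa r/4$. In the original alphabet $z$ has length $dn_0^2$, so the lemma follows. ∎

### D. Calculation of $H(\tau_i|X^n,Y)$

We return to the original channel and write $\tau_i=|Y(X^i)|$. We need to bound the uncertainty in $\tau_i$ conditionally on a rare input event, such as the occurrence of $z$ at position $i$. The trivial bound $\lambda_n$ is too weak for this.

**Lemma 12.** *Let $\mathbb X$ be an optimal stationary input or the i.i.d. uniform input. Let $\mathcal E$ be an event determined by $\mathbb X$, with probability $p>0$. For $0\le i\le n/2$,*

$$H\big(\tau_i\,\big|\,X^n,Y(X^n),\mathcal E\big)=O\big(\log\log(16n/p)\big).$$

*The implied constant depends only on the channel.*

The proof uses the fact that an optimal input remains nearly optimal after conditioning.

**Lemma 13.** *Let $\mathbb X$ be an optimal stationary input, and let $\mathcal E$ and $p$ be as above. For every interval $\mathcal J$ of $T$ indices,*

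$$I\big(X_{\mathcal J};Y(X_{\mathcal J})\,\big|\,\mathcal E\big)\ge CT-\log(e/p)-\log(1+\ell T/p).$$

*Proof:* Denote the left side by $I'$. By stationarity we may take $\mathcal J=[1,T]$. Divide $X^{JT}$ into $J$ windows, and mark the $j$th if the shift of $\mathcal E$ by $(j-1)T$ occurs. Revealing the marks costs at most $Jh(p)$.

Given the marks, cut the input at the ends of the marked windows and use subadditivity. By concavity of mutual information in the input law, the marked windows contribute at most $JpI'$ on average. If there are $B$ marks, then $B+1$ unmarked stretches remain, some possibly empty. By (3) and concavity of the logarithm, they contribute at most

$$CT(J-B)+(B+1)\log\Big(1+\frac{\ell JT}{B+1}\Big).$$

This expression is concave in $B$, and $\mathbb EB=Jp$. Hence

$$JTC\le Jh(p)+JpI'+JTC(1-p)+(Jp+1)\log(1+\ell T/p).$$

Divide by $Jp$, let $J\to\infty$, and use $h(p)\le p\log(e/p)$. ∎

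*Proof of Lemma 12:* Write $\tau=\tau_i$ and $Y=Y(X^n)$. Let $P'$ and $\mathbb E'$ denote probability and expectation given $\mathcal E$, and let $\rho>0$ be the rate of $\mathbb X$.

Let $b\ge\log(16n/p)$ be an integer exceeding a suitable constant. Put $t=b^2$ and $T=\lceil b^{6/5}\rceil^2$, and suppose that $t\le n/2$. We will show that

$$H\big(\lfloor\tau/t\rfloor\ \big|\ \lfloor\tau/T\rfloor,X^n,Y,\mathcal E\big)=O(1).\tag{9}$$

This implies the lemma. Take $b_0$ as small as allowed, put $b_{a+1}=\lceil b_a^{6/5}\rceil$, and stop at the first $A$ with $b_A^2>n/2$. Then $A=O(\log\log16n)$, and $\lfloor\tau/b_A^2\rfloor$ takes at most $\ell$ values. The chain rule bounds the entropy of $\tau$ by $\log\ell+O(A)+\log b_0^2$.

To prove (9), apply the channel to the whole two-sided input. Let $X^\circ=(X_{i+1},\dots,X_{i+t})$, with output $Y^\circ$. Let $\mathcal J$ consist of the $b\lceil b^{3/2}\rceil$ indices on each side of the boundary between $i$ and $i+1$. Choose a block length $\beta$ and a reference law $Q$ as follows.

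- For an optimal input, $\beta=b$ and $Q=Q_b$.
- For the uniform input, $\beta=1$ and $Q$ is the law of the fragment of a uniform letter.

Divide $\mathcal J$ into blocks of length $\beta$, and let $\mathbf Y$ be the vector of their outputs.

Call an infinite concatenation of i.i.d. words with law $Q$ a *reference stream*. Let $F(y)$ be the maximum, over words $a$ with $|a|\le\ell\beta$, of the probability that $a$ followed by a reference stream begins with $y$. Given any prefix of a reference stream, the probability that $y$ comes next is at most $F(y)$. This follows by conditioning on the unfinished part of the current word. The same observation and the definition give

$$F(yy')\le F(y)F(y'),\qquad\sum_{|y|=j}F(y)\le|\mathcal Y|^{\ell\beta+1},\qquad F(y_1\cdots y_j)\ge\prod_{a\le j}Q(y_a).\tag{10}$$

Call $y$ a *match* if $W_{X^\circ}(y)\ge e^{\rho t/2}F(y)$. Every match has length between $1$ and $\ell t$.

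*Step 1: $Y^\circ$ is a match with $P'$-probability $1-O(b^{-1/2})$.* Put $Z=\log(W_{X^\circ}(Y^\circ)/F(Y^\circ))$.

For the uniform input, cut $X^\circ$ into pieces of a large constant length $k_0$. By (10), $Z$ is at least a sum of $\lfloor t/k_0\rfloor$ bounded i.i.d. terms, minus $O(1)$. Each term has mean at least

$$I(X^{k_0};Y(X^{k_0}))-\lambda_{k_0}-(\ell+1)\log|\mathcal Y|\ge\tfrac34\rho k_0.$$

Hoeffding's inequality gives $P(Z<\rho t/2)\le e^{-\Omega(b^2)}$. Conditioning multiplies this by at most $1/p\le e^b$.

For an optimal input, $\rho=C$, and Lemma 13 and (10) give $\mathbb E'Z\ge Ct-O(b)$. Let $X^{(j)}$ be the $b$ blocks of $X^\circ$ and $Y^{(j)}$ their outputs. By (10), $Z\le Z_1+Z_2$, where

$$Z_1=\sum_j\log\frac{W_{X^{(j)}}(Y^{(j)})}{Q_b(Y^{(j)})},\qquad Z_2=\log\frac{W_{X^\circ}(Y^\circ)}{\prod_jW_{X^{(j)}}(Y^{(j)})}\ge0.$$

The mean of $Z_2$ is a conditional entropy of the $b$ output lengths, so it is at most $b\lambda_b$. Given the input, $Z_1$ is a sum of $b$ independent terms, each bounded by $Kb$ in absolute value. Its conditional variance is at most $K^2b^3$, and by (1) and (3) its conditional mean is at most $Ct+b\lambda_b$. Thus $\mathbb E'(Z-Ct)_+=O(b^{3/2})$.

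The lower bound on $\mathbb E'Z$ now gives $\mathbb E'(Ct-Z)_+=O(b^{3/2})$. Markov's inequality completes the step.

*Step 2: There are few matches.* Let $\nu$ be the largest number of disjoint occurrences of matches in the output of $\mathcal J$. We show that $\mathbb E'\nu=O(1)$.

First, $D(P'_{\mathbf Y}\|Q^{\otimes})=O(t)$, where $Q^{\otimes}$ is the product law over the blocks of $\mathcal J$. For the uniform input, this divergence is at most $\log(1/p)\le b$. For an optimal input, we sum over the blocks of $\mathcal J$ and use (1), (3) and Lemma 13:

$$D(P'_{\mathbf Y}\|Q^{\otimes})=\sum_j\mathbb E'D(W_{X^{(j)}}\|Q_b)-I(X_{\mathcal J};\mathbf Y|\mathcal E)\le\frac{|\mathcal J|\lambda_b}{b}+O(b)=O(t).$$

Let $\tilde P$ be the law under which $X^\circ$ is uniform and independent of $\mathbf Y\sim Q^{\otimes}$. The divergence of $P'_{X^\circ,\mathbf Y}$ from $\tilde P$ is at most $t\log q+O(t)$.

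The sum of $F$ over all matches is at most $e^{-\rho t/2}$. A union bound over starting offsets and words gives

$$\tilde P(\nu\ge j)\le\big(\ell|\mathcal J|e^{-\rho t/2}\big)^j.$$

So $\tilde{\mathbb E}\,e^{\rho t\nu/4}\le2$ for large $b$. The variational inequality for relative entropy gives $\frac{\rho t}{4}\mathbb E'\nu\le O(t)+\log2$, as required.

*Step 3: Locating $\tau$.* Let $G$ be the event that $Y^\circ$ is a match and that each half of $\mathcal J$ produces at least $T+\ell t$ output letters. Since $T+\ell t=O(b^{12/5})$, Step 1 and Chebyshev's inequality give $P'(G^c)=O(b^{-1/2})$.

List the values $\lfloor u/t\rfloor$ over all offsets $u$ such that $\lfloor u/T\rfloor=\lfloor\tau/T\rfloor$ and a match begins at offset $u$ in $Y$. This list is determined by the conditioning variables in (9).

On $G$, the list contains $\lfloor\tau/t\rfloor$, and every listed match lies in the output of $\mathcal J$. Each such match meets one of $\nu$ fixed disjoint matches, so it begins within $\ell t$ of the start of that match. The list therefore has at most $(2\ell+1)\nu$ entries on $G$. Now (4) gives (9). ∎

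### E. Calculations for $\mathbb E\,\Phi(X^n)$

**Lemma 14.** *There is a constant $c_1$ with the following property. Let $\mathbb X$ be as in Lemma 12, let $m\ge2$, and suppose that $p=P(\Phi(X^m)\ge\gamma)$ is positive. If*

$$\gamma\ge c_1\big(\log m+\log\log(16/p)\big),\tag{11}$$

*then $\mathbb E\,\Phi(X^n)\ge2\lambda_n$ for some $n\ge1$.*

*Proof:* Take $J=\lceil p^{-2}\rceil$ and $n=2mJ$. For $0\le j<J$, let $\mathcal E_j$ be the event that the window $X_{jm+1}\cdots X_{jm+m}$ has deficit at least $\gamma$.

For each value $x$ of $X^n$, cut $x$ at the ends of the windows for which $\mathcal E_j$ holds, and apply (5). The two output endpoints of window $j$ cost at most $H(\tau_{jm}|Y(x))+\lambda_m$. Taking expectations and applying Lemma 12 to each $\mathcal E_j$ gives

$$\mathbb E\,\Phi(X^n)\ge Jp\,\big[\gamma-\lambda_m-O(\log\log(16n/p))\big].$$

Here $n\le4m/p^2$. For large $c_1$, the bracket is at least $\gamma/2$, so $\mathbb E\,\Phi(X^n)\ge c_1(\log m)/(2p)$. Since $\lambda_n=O(\log m+\log(1/p))$, this is at least $2\lambda_n$ for large $c_1$. ∎

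By Lemma 6(b), the conclusion of Lemma 14 is impossible for an optimal input. So (11) must fail, which gives the following.

**Corollary 1.** *For every optimal stationary input, every $m\ge2$ and every $\gamma>0$,*

$$P(\Phi(X^m)\ge\gamma)\le16\exp\big(-e^{\gamma/c_1}/m\big).$$

### F. Sparsity

*Proof of Theorem 1:* By (A3), Lemma 7 applies with $\mathcal B=\mathcal X$. So for arbitrarily large $m$, the uniform input satisfies $P(\Phi(X^m)\ge\sqrt m)\ge q^{-m}$. For one such $m$, condition (11) holds with $\gamma=\sqrt m$. Lemma 14 gives a length $n_1$ with $\mathbb E\,\Phi(X^{n_1})\ge2\lambda_{n_1}$ under the uniform input.

Now cut a uniform word of any length $m\ge n_1$ into pieces of length $n_1$ and a remainder. By (5),

$$\mathbb E\,\Phi(X^m)\ge\lfloor m/n_1\rfloor\lambda_{n_1}\ge2\eta m,\qquad\eta:=\frac{\lambda_{n_1}}{4n_1}.$$

Define

$$\mathcal L_m=\{z\in\mathcal X^m:\ \Phi(z)<\eta m\}.$$

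By Lemma 6(a) and McDiarmid's inequality [24],

$$q^{-m}|\mathcal L_m|\le\exp\Big(-\frac{2\eta^2m}{K^2(2\ell+1)^2}\Big).$$

Suppose that $x\in\mathcal X^n$ has a substring of length $m$ outside $\mathcal L_m$. By (5), $\Phi(x)\ge\eta m-2\lambda_n$. This is positive when $n\le e^{cm}$, $c\le\eta/4$ and $m$ is large. Lemma 6(b) then proves (a).

Corollary 1 with $\gamma=\eta m$ proves (b) for any $c<\eta/c_1$ and all large $m$. ∎

### G. Finite-State Sources

*Proof of Theorem 2:* Suppose that an optimal input has the form $X_i=f(\Sigma_i)$, where $(\Sigma_i)$ is a stationary Markov chain with $J$ states. Then $I(X^n;Y|\Sigma_0,\Sigma_n)\ge nC-2\log J$. So the same bound holds given some pair $(\Sigma_0,\Sigma_n)=(a,a')$ of positive probability.

The chain is stationary, so $a$ and $a'$ lie in one recurrent class. Fix a path of length at most $J$ from $a'$ to $a$, and append its labels to the conditioned word $X^n$. This costs at most $\lambda_n$ in mutual information. Let $\mathcal B$ be the support of the resulting random word. Since $C>0$, (2) shows that independent copies of this word have positive rate once $n$ is large. Fix such an $n$.

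Every word in $\mathcal B$ labels a closed path at $a$. Hence every concatenation $z$ of such words satisfies $P(X^{|z|}=z)\ge e^{-O(|z|)}$. But Lemma 7 and Corollary 1 give arbitrarily long concatenations with

$$P(X^{|z|}=z)\le16\exp\big(-e^{\sqrt{|z|}/c_1}/|z|\big).$$

This is a contradiction. ∎

### H. Small Insertion Probabilities

*Proof of Theorem 3:* Here each bit is flipped with probability $s/2$ and is followed by a uniform bit with probability $\alpha$. Changing one input or output bit changes $\log W_x(y)$ by at most $\log(2/s)$. We define $\mathcal G$ with this constant, and implied constants now depend only on $s$.

Put $k=\lfloor(\alpha L)^{1/10}\rfloor$ and $M=k^3$. Taking $c_s$ large makes $k$ large, and $o(1)$ refers to $k\to\infty$. The hypothesis $L\le\alpha^{-3}$ gives $\alpha\le k^{-5}$. Define $S$ and $\xi$ as in Section IV-A, now with

$$\sigma_j=0^j10^{M-1-j},\qquad w=0^L10^L,\qquad w_S=0^L\sigma_{S_1}\cdots\sigma_{S_k}0^{L+1-kM}.$$

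We apply (6) with $x=wu'$ and $X'=\xi u'$, for an arbitrary word $u'$.

First consider the bracket in (6). In the proof of Lemma 9, let $A$ be two fragments $0$ and let $B$ be one fragment $00$. The walk then moves with probability $\Theta(\alpha)$, so

$$\|W_{0^j}-W_{0^{j+1}}\|_1=O((\alpha L)^{-1/2})=O(k^{-5})\qquad(j\ge L/2).$$

In the proof of Lemma 10, take $R=1$ and $\varphi=V_1/V_0\le2/s$. The law of $Y(\sigma_{S_1})$ is then within $O(M^{-1/2})$ of $W_{0^M}$. With these two bounds, the proof of Lemma 8 shows that the bracket is $O(kM^{-1/2}+kMk^{-5})=o(1)$.

For the divergence term, fix $S$. Let $\mathcal E_S$ be the event that, for some integer $u$ with $|u-(1+\alpha)L|\le k^6$, at least half of the output bits in the positions

$$u+(j-1)M+S_j+1,\qquad1\le j\le k,$$

equal $1$. All these positions are at most $2L$, so $u'$ does not affect the event.

On input $w_Su'$, the event has probability $1-o(1)$. Indeed, the output length of the initial $0^L$ has variance $O(k^{10})$. The middle part has an insertion with probability at most $\alpha k^4\le1/k$. Its $k$ ones are flipped independently with probability $s/2<1/2$.

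On an all-zero input, each output bit equals $1$ with conditional probability at most $s/2+\alpha$ given the earlier bits. This is bounded below $1/2$ for large $k$. By the Azuma–Hoeffding inequality and a union bound over $u$, the event has probability $e^{-\Omega(k)}$. On input $wu'$, its probability is larger by a factor of at most $2/s$.

Data processing gives $D(W_{w_Su'}\|W_{wu'})=\Omega(k)$ for every $S$, so the divergence term in (6) is $\Omega(1)$. Taking $g=\log Q_n$ with $n=|wu'|$, we get

$$D(W_{wu'}\|Q_n)<\mathbb E D(W_{\xi u'}\|Q_n)\le I_n$$

for large $k$. By Theorem 4, no optimal input uses $wu'$. ∎

## V. Conclusions

We studied which words are used by optimal inputs of memoryless insertion/deletion channels with bounded fragments and nonzero substitution noise. However small the synchronization error rate is, optimal inputs of large blocklength omit almost all words. Optimal stationary inputs use those words only with doubly exponentially small probability, and no finite-state source is optimal. Closeness to the uniform input in rate therefore says little about the probabilities of long words.

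Three questions remain open. The first is whether Theorem 1(b) holds without substitutions, in particular for the channel of [12]; there the Lipschitz bound on $\log Q_n$ is unavailable. The second is whether the probability in Theorem 1(b) is exactly zero. The third is the length of the shortest excluded prefix, which Theorem 3 bounds by $O(1/\alpha)$ for the binary insertion channel with fixed substitution noise.
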